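# An Asymptotically Sharp Bound on the Numerical Rank in Initial Source Identification with Steady Incompressible Advection

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the recovery of the initial source of a linear diffusion-advection equation from its final state. Wang, Yan, Wu and Bai precondition the Newton systems of this problem with the leading $l$ singular vectors of the solution operator. We ask how large $l$ must be if one value is to serve for every flow, and whether pure diffusion is the worst case. We treat the undiscretized Dirichlet problem on a bounded open set in $\mathbb R^n$, $n\ge2$, with constant diffusivity and steady, bounded, divergence-free velocities. As the regularization parameter $\tau$ tends to zero, the largest numerical rank over all such velocities is asymptotic to $(1+2/n)^{n/2}$ times that of pure diffusion. In the plane, the rank doubles. The same factor governs the number of eigenvalues with real part below a given level. Hence Pólya's inequality fails for incompressible drifts on every such set, and the Berezin–Li–Yau constant is optimal. The nearly extremal velocities are smooth and compactly supported. They necessarily depend on $\tau$, and no bound on their speed is imposed.

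**Key words:** *initial source identification, diffusion-advection equation, low-rank preconditioner, Pólya's inequality, Berezin–Li–Yau inequality*

**Mathematics Subject Classification:** *35P15, 35R30, 49M15, 65F08*

## 1 Introduction

Let a concentration $u$ evolve in a bounded open set $\Omega\subset\mathbb R^n$, $n\ge 2$, according to

$$\begin{cases}\partial_tu-d\Delta u+v\cdot\nabla u=0,&\text{in }\Omega\times(0,T),\\ u=0,&\text{on }\partial\Omega\times(0,T),\\ u(\cdot,0)=u_0,&\text{in }\Omega.\end{cases}\tag{1.1}$$

Here $d>0$ is constant, and $v=v(x)$ is bounded and divergence-free. Write $\mathcal L_vu_0=u(\cdot,T)$, and let $s_1(v)\ge s_2(v)\ge\cdots$ be the singular values of $\mathcal L_v$ on $L^2(\Omega)$. To recover a sparse source from an observation $u_T$, the methods of [3, 18] first solve

$$\min_{u_0}\ \frac12\|\mathcal L_vu_0-u_T\|_{L^2}^2+\frac\tau2\|u_0\|_{L^2}^2+\beta\|u_0\|_{L^1}.\tag{1.2}$$

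In [18], Problem (1.2) is treated by an augmented Lagrangian method with semi-smooth Newton steps. In function space, the Newton operator is

$$\mathcal N=\mathcal L_v^*\mathcal L_v+\tau I+\sigma(I-\Pi),$$

where $\sigma>0$ is the penalty parameter and $\Pi$ multiplies by the indicator of the active set. The preconditioner $\mathcal G_l$ of [18] keeps the first $l$ eigenvalues of $\mathcal L_v^*\mathcal L_v$ and replaces the others by $s_{l+1}(v)^2$. The argument of [18, Theorem 3.3] bounds the spectral condition number by

$$\operatorname{cond}(\mathcal G_l^{-1}\mathcal N)\le1+s_{l+1}(v)^2/\tau,\tag{1.3}$$

with equality for $\Pi=I$. The choice of $l$ is therefore governed by the numerical rank

$$N_v(\tau):=\#\{j:\ s_j(v)^2>\tau\}.$$

The experiments in [18] use the same value $l=100$ for three different velocity fields. This suggests a question: *which $l$ is enough for every flow, and is $v=0$ the worst case?*

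There are good reasons to expect that $v=0$ is the worst case. Incompressible advection is known to enhance dissipation [1, 4]. It never increases a product $s_1\cdots s_k$, and for each fixed $v$ the leading asymptotics of $N_v(\tau)$ are those of pure diffusion (see Section 2). Low-rank Hessian approximations for related inverse problems have been studied for particular flows in [7]. To our knowledge, the supremum over flows has not been considered.

For $v=0$, the quantity $N_0(\tau)$ counts Dirichlet eigenvalues of $-\Delta$. With $\mathbb B^n$ the unit ball, set

$$w_n:=(2\pi)^{-n}|\mathbb B^n|,\qquad w_n^*:=(1+2/n)^{n/2}\,w_n .$$

By Weyl's law, the number of eigenvalues below $\Lambda$ is asymptotic to $w_n|\Omega|\Lambda^{n/2}$. Pólya's inequality asserts that this expression is an upper bound. It holds for tiling domains [15], for balls [6] and, by a recent preprint, for simply connected planar domains [16]. The Berezin–Li–Yau inequality [2, 13] gives the bound on all domains with the larger constant $w_n^*$, and the preprint [19] shows that this constant is not optimal for the Laplacian. The result closest to ours is due to Frank, Loss and Weidl [9]. They proved that $w_2^*=2w_2$ is optimal for the planar Laplacian with a constant magnetic field. Their proof rests on self-adjointness and on Landau levels, and neither is available for (1.1).

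We show that the expectation above is wrong, and we determine by how much:

$$\sup_vN_v(\tau)\ \sim\ w_n^*|\Omega|\Big(\frac{\log(1/\tau)}{2dT}\Big)^{n/2}\ \sim\ \Big(1+\frac2n\Big)^{n/2}N_0(\tau)\qquad(\tau\to0).\tag{1.4}$$

The supremum runs over steady, bounded, divergence-free fields of any speed. In the plane, (1.4) says that $\sup_vs_k(v)=s_k(0)^{1/2+o(1)}$. The same factor appears in the eigenvalue count of $-d\Delta+v\cdot\nabla$, so none of the improvements [6, 15, 16, 19] extends to incompressible drifts.

The upper bound in (1.4) follows from classical tools. Our contribution is the lower bound, which comes from a construction in two stages. In the first stage, fluid circulates in a thin ring, in layers of different speeds. Short exchange sections permute the transverse modes cyclically, so that a signal visits them all and decays at their average rate. The average of $|\xi|^2$ over a ball is $n/(n+2)$ times its maximum, and this produces $w_n^*$. In the second stage, we fill $\Omega$ with such rings and decouple them.

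Three ideas are borrowed. In finite dimensions, skew perturbations are known to equalize decay rates [5, 12]. The exchange section imitates optical mode converters, which alternate phase masks with propagation [14]. The decoupling uses the large-drift limit of [1].

Section 2 states the main theorem and proves the upper bound. Sections 3 and 4 present the two stages of the construction. Section 5 contains the convergence analysis behind the first stage. Section 6 gives applications, and Section 7 concludes.

## 2 Preliminaries

Fix $n\ge2$, a non-empty bounded open set $\Omega\subset\mathbb R^n$, and $d,T>0$. Let $\mathcal V$ be the set of $v\in L^\infty(\Omega;\mathbb R^n)$ with $\operatorname{div}v=0$ in distributions, and let $\mathcal V_0=\mathcal V\cap C_c^\infty(\Omega;\mathbb R^n)$. Function spaces are complex. For $v\in\mathcal V$, let $A_v$ be the operator of the form

$$\mathfrak a_v(u,\psi)=\int_\Omega d\,\nabla u\cdot\nabla\bar\psi+(v\cdot\nabla u)\bar\psi\,dx,\qquad u,\psi\in H_0^1(\Omega).$$

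The advection term is skew, so

$$\operatorname{Re}\mathfrak a_v(u,u)=d\|\nabla u\|^2.\tag{2.1}$$

Thus $A_v^{-1}$ is compact, $e^{-tA_v}$ is an analytic semigroup of contractions, and $\mathcal L_v=e^{-TA_v}$. We list the eigenvalues $\mu_j(v)$ of $A_v$ by increasing real part, with algebraic multiplicity, and set

$$M_v(\Lambda):=\#\{j:\ \operatorname{Re}\mu_j(v)<\Lambda\}.$$

The Dirichlet eigenvalues $\lambda_j$ of $-\Delta$ satisfy Weyl's law and the Li–Yau inequality [8, 13]:

$$\lambda_k\sim\Big(\frac k{w_n|\Omega|}\Big)^{2/n},\qquad\frac1k\sum_{j\le k}\lambda_j\ge\Big(\frac k{w_n^*|\Omega|}\Big)^{2/n}.\tag{2.2}$$

Our main result is the following. It gives (1.4) on setting $\tau=e^{-2T\Lambda}$.

**Theorem 2.1.** *(a) For every $v\in\mathcal V$ and $\Lambda>0$,*

$$\max\{M_v(\Lambda),\,N_v(e^{-2T\Lambda})\}\le w_n^*|\Omega|(\Lambda/d)^{n/2}.$$

*(b) For every $\delta\in(0,1)$ and all sufficiently large $\Lambda$, there is $v\in\mathcal V_0$ such that*

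$$\min\{M_v(\Lambda),\,N_v(e^{-2T\Lambda})\}\ge(1-\delta)\,w_n^*|\Omega|(\Lambda/d)^{n/2}.$$

*Proof of (a).* If $q_1,\dots,q_k\in H_0^1(\Omega)$ are orthonormal in $L^2$, then $\sum\|\nabla q_j\|^2\ge\sum_{j\le k}\lambda_j$. Taking a Schur basis for $\mu_1,\dots,\mu_k$ and using (2.1), we get

$$\sum_{j\le k}\operatorname{Re}\mu_j(v)\ge d\sum_{j\le k}\lambda_j.\tag{2.3}$$

Next suppose $s_k(v)>0$, and let $u_1(t),\dots,u_k(t)$ solve (1.1) with the first $k$ right singular vectors as data. By Liouville's formula, as in [17, Chapter V], their Gram determinant has logarithmic derivative $-2d\sum\|\nabla q_j(t)\|^2$, where $(q_j(t))$ is an orthonormal basis of their span. The determinant equals $1$ at $t=0$ and $\prod_{j\le k} s_j(v)^2$ at $t=T$. Hence

$$\sum_{j\le k}\log\frac1{s_j(v)}\ge dT\sum_{j\le k}\lambda_j.\tag{2.4}$$

In (2.3) and (2.4), the $k$-th term is at least the average. Now (a) follows from (2.2). □

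Part (b) is proved in Section 4. The next proposition shows that the field in (b) must depend on $\Lambda$.

**Proposition 2.2.** *For fixed $v\in\mathcal V$, we have $M_v(\Lambda)\sim M_0(\Lambda)$ as $\Lambda\to\infty$, and $N_v(\tau)\sim N_0(\tau)$ as $\tau\to0$.*

*Proof.* We use Keldysh's theorem [10, Chapter V, §11]. If a positive self-adjoint operator has counting function $\sim cr^\alpha$ with $c,\alpha>0$, then after a relatively compact perturbation the number of eigenvalues of modulus below $r$ is still $\sim cr^\alpha$. Since $|\operatorname{Im}\mu_k|\le\|v\|_\infty(\operatorname{Re}\mu_k/d)^{1/2}$, this gives $\operatorname{Re}\mu_k\sim d\lambda_k$.

Weyl's product inequality $\prod_{j\le k}|e^{-T\mu_j}|\le\prod_{j\le k}s_j$ then shows that the two sides of (2.4) are asymptotically equal. The terms $\log(1/s_j)$ are monotone. Comparing the sums at $k$ and at $\lfloor(1\pm\varepsilon)k\rfloor$, and letting $\varepsilon\to0$, we obtain $\log(1/s_k)\sim dT\lambda_k$. □

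We shall use the following standard criterion several times.

**Lemma 2.3.** *Let $\mathcal T_k,\mathcal T$ be bounded operators on a Hilbert space. Suppose that, along every subsequence, $f_k\rightharpoonup f$ implies $\mathcal T_kf_k\to\mathcal Tf$. Then $\mathcal T$ is compact and $\|\mathcal T_k-\mathcal T\|\to0$. Consequently, if $\mathcal T$ has at least $m$ eigenvalues in an open subset of $\mathbb C\setminus\{0\}$, so does $\mathcal T_k$ for large $k$.*

*Proof.* Let $f_i\rightharpoonup0$. Since $\mathcal T_k\to\mathcal T$ strongly, there are increasing $k_i$ with $\|(\mathcal T_{k_i}-\mathcal T)f_i\|\to0$. Hence $\mathcal Tf_i\to0$, and $\mathcal T$ is compact. It follows that $(\mathcal T_k-\mathcal T)f_k\to0$ along every weakly convergent subsequence of unit vectors, which is norm convergence. The last assertion is the stability of finite systems of eigenvalues [11, Chapter IV, §3.5]. □

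## 3 Construction of the first stage: flow in a ring

In this section and in Section 5 we take $d=1$. The cross-section of the ring is parametrized by $Y=(0,1)^{n-1}$.

### 3.1 Choice of the layers

Let $J\ge2$, and let $b_1,\dots,b_J$ be distinct positive numbers with sum $J$. They will be the relative speeds of the layers. Cut $Y$ in the direction $y_1$ into consecutive boxes $Y_j$ of width $b_j/J$.

A *mode* is a pair $a=(j,m)$ with $m=(m_1,m')\in\{1,2,\dots\}^{n-1}$, and we write $b_a=b_j$. Let $e_a$ be the normalized product of sines on $Y_j$ that vanishes on $\partial Y_j$ and has wave numbers $(\pi Jm_1/b_j,\pi m')$. Extended by zero, the $e_a$ are continuous and form a real orthonormal basis of $L^2(Y)$.

For a frequency $\omega\in\mathbb R$, a level $\lambda>0$ and $\gamma\in\{0,1\}$, define

$$E_a(\omega)=\frac{\omega^2}{b_a^2}+\pi^2\big(J^2m_1^2+|m'|^2\big),\qquad\mathcal F(\omega)=\{a:E_a(\omega)\le\lambda\},\qquad Z_\gamma(\omega)=\sum_{a\in\mathcal F(\omega)}\frac{E_a(\omega)^\gamma}{b_a}.$$

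In the flow built below, mode $a$ decays at rate $E_a$ during a transit time proportional to $1/b_a$. So $Z_1/Z_0$ is the mean decay rate of a signal that visits all modes of $\mathcal F(\omega)$ in turn.

**Lemma 3.1.** *Let $\delta\in(0,1)$. There are $J$, $(b_j)$, $\lambda$, a number $\Lambda_0>0$ and a set $\Sigma=-\Sigma\subset\mathbb R\setminus\{0\}$ with the following properties. The set $\Sigma$ is a finite union of disjoint compact intervals, $\mathcal F(\omega)$ is non-empty and constant on each of them, and*

$$\frac{Z_1}{Z_0}<\Lambda_0\ \text{ on }\Sigma,\qquad\frac1{2\pi}\int_\Sigma Z_0\,d\omega>(1-\delta)\,w_n^*\Lambda_0^{n/2}.\tag{3.1}$$

*Proof.* For a large integer $k$, take $J=k^2$ and $b_j=b\,e^{j/k}$, where $b$ normalizes the sum. Consider the frequencies

$$\omega=\pm b\sqrt\lambda\,e^x,\qquad1\le x\le k-\sqrt k.\tag{3.2}$$

With $\xi_j=e^{x-j/k}$ we have $|\omega|/b_j=\sqrt\lambda\,\xi_j$. Put

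$$f_\gamma(\xi)=\int_{\{\xi'\in\mathbb R^{n-1}:\ \xi^2+|\xi'|^2\le1\}}(\xi^2+|\xi'|^2)^\gamma\,d\xi'.$$

This function is continuous and vanishes for $\xi\ge1$. For fixed $k$, the sums over $m$ are Riemann sums over an orthant, with cell volume $J(\pi/\sqrt\lambda)^{n-1}$. Hence, uniformly in $x$,

$$\lim_{\lambda\to\infty}\frac{|\omega|Z_\gamma(\omega)}{\lambda^{\gamma+n/2}}=\frac1{k(2\pi)^{n-1}}\cdot\frac1k\sum_{j=1}^J\xi_jf_\gamma(\xi_j).$$

The nodes $x-j/k$ have spacing $1/k$ and extend over an interval containing $[-\sqrt k,0]$. Therefore, as $k\to\infty$ and uniformly in $x$,

$$\frac1k\sum_j\xi_jf_\gamma(\xi_j)\to\int_{-\infty}^0e^tf_\gamma(e^t)\,dt=\frac{|\mathbb B^n|}2\cdot\frac n{n+2\gamma}.$$

Given $\varepsilon>0$, take $k$ large and then $\lambda$ large. On the set (3.2) we then have

$$Z_0>0,\qquad Z_1/Z_0<\Lambda_0:=(1+\varepsilon)\frac n{n+2}\lambda.$$

Since $|d\omega|=|\omega|\,dx$, the integral of $Z_0/(2\pi)$ over that set exceeds

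$$(1-\varepsilon)w_n\lambda^{n/2}=(1-\varepsilon)(1+\varepsilon)^{-n/2}w_n^*\Lambda_0^{n/2}.$$

Choose $\varepsilon$ small. To obtain $\Sigma$, remove from (3.2) small symmetric open neighborhoods of the finitely many points at which $\mathcal F$ changes. □

With these data fixed, define

$$\Theta=\sum_a\frac{(\Lambda_0-E_a(0))_+}{b_a},\qquad\mathcal M=\{a:\ E_a(0)\le\lambda+\Lambda_0+(\Theta+1)b_a\}.\tag{3.3}$$

The set $\mathcal M$ is finite and contains every $\mathcal F(\omega)$. Fix an order on it. Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_a:a\in\mathcal M\}$, and identify operators on this span with matrices.

For $\omega\in\Sigma$, let $\Gamma(\omega)$ be the matrix that permutes the $e_a$ with $a\in\mathcal F(\omega)$ in one cycle, following the fixed order, and annihilates the other $e_a$. It is even and locally constant in $\omega$.

### 3.2 Design of the exchange section

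We want a short section of the flow to act as a multiple of $\Gamma(\omega)$. We first factor matrices into multiplications and diffusion steps. Let $H_t$ denote the Dirichlet heat semigroup of $Y$, and also its kernel.

**Lemma 3.2.** *There are $t>0$ and real step functions $g_0,g_2$ on $Y$ such that every real $\mathcal M\times\mathcal M$ matrix equals $Pg_2H_tg_1H_tg_0P$ for some real step function $g_1$.*

*Proof.* Let $N=|\mathcal M|$. The $e_a$ are continuous and linearly independent, so the tuples $(x_1,\dots,x_N)\in Y^N$ for which $[e_a(x_i)]$ is invertible form a non-empty open set. Choose two such tuples $(x_i)$ and $(x_k')$ for which the $N^2$ midpoints $y_{ik}=(x_i+x_k')/2$ are distinct.

First take the measures $g_0=\sum\delta_{x_i}$, $g_2=\sum\delta_{x_k'}$ and $g_1=\sum c_{i'k'}\delta_{y_{i'k'}}$. The entry $(a',a)$ of the product is

$$\sum_{i,k}e_a(x_i)\,e_{a'}(x_k')\sum_{i',k'}H_t(x_i,y_{i'k'})\,H_t(y_{i'k'},x_k')\,c_{i'k'}.\tag{3.4}$$

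By the method of images, for fixed $y\in Y$ and $t\to0$,

$$H_t(x_i,y)H_t(y,x_k')=(4\pi t)^{1-n}\exp\Big(-\frac{|x_i-x_k'|^2}{8t}-\frac{|y-y_{ik}|^2}{2t}\Big)(1+o(1)).$$

After its rows are rescaled, the $N^2\times N^2$ matrix of the inner sum in (3.4) therefore tends to the identity. For a small fixed $t$, the linear map from $c$ to the matrix (3.4) is thus invertible. By continuity, it stays invertible when the Dirac masses are replaced by normalized indicators of small cubes. □

Next we realize the multiplications by small changes of speed. Given $z_0>0$, call a real $V\in C_c^\infty((0,z_0)\times Y)$ *admissible* if $\int_0^1V\,dy_1\equiv0$. Let $K_V(\omega):\phi(0)\mapsto\phi(z_0)$ be the solution operator of

$$\partial_z\phi=\Delta_y\phi+\mathrm i\omega V\phi\ \text{ in }(0,z_0)\times Y,\qquad\phi=0\ \text{ on }\partial Y.\tag{3.5}$$

It is a contraction on $L^2(Y)$.

**Lemma 3.3.** *There are $z_0>0$ and $\epsilon>0$ such that*

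$$\inf_{V\text{ admissible}}\int_\Sigma\|PK_V(\omega)P-\epsilon\,\Gamma(\omega)\|\,d\omega=0.$$

*Proof.* Take $t$ from Lemma 3.2 and set $z_0=2t$. Let $\mathcal K$ be the closure in $L^1(\Sigma)$ of the set of matrix functions $PK_VP$. By dominated convergence, $\mathcal K$ is closed under bounded pointwise limits.

*Step 1.* We claim that for all real measurable $h_0,h_1,h_2$ on $Y$, the function

$$\omega\mapsto Pe^{\mathrm i\omega h_2}H_te^{\mathrm i\omega h_1}H_te^{\mathrm i\omega h_0}P\tag{3.6}$$

belongs to $\mathcal K$.

Suppose first that $h_i\in C_c^\infty(Y)$ and $\int h_i\,dy_1=0$. Take $V=\sum\alpha_i(z)h_i(y)$, where the $\alpha_i\ge0$ are smooth, have integral one, and have supports in $(0,z_0)$ shrinking to $0$, $t$ and $2t$ respectively. For $\phi_0\in C_c^\infty(Y)$, the function $\exp(\mathrm i\omega h_i\int_0^z\alpha_i)\phi_0$ solves (3.5) across the $i$-th pulse, up to a residual bounded independently of the pulse width. By Duhamel's formula and density, the propagator across that pulse tends strongly to $e^{\mathrm i\omega h_i}$. This proves the claim for such $h_i$.

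Every real measurable $h$ is an a.e. limit of such functions. Indeed, take $h^k\in C_c^\infty(Y)$ tending to $h$ a.e., and subtract $\beta_k(y_1)\int h^k\,dy_1$, where $\beta_k\in C_c^\infty(0,1/k)$ has integral one. The corresponding multipliers converge strongly, and the claim follows.

*Step 2.* Let $g(y,\omega)$ be a real step function of $y$ that is even and locally constant in $\omega\in\Sigma$. We claim that for all small $\epsilon_0>0$ there are real measurable $h^k$ such that

$$e^{\mathrm i\omega h^k}\overset{*}{\rightharpoonup}\epsilon_0\,g(\cdot,\omega)\quad\text{in }L^\infty(Y),\ \text{for every }\omega\in\Sigma.\tag{3.7}$$

On $\Sigma$, write $g$ as a finite sum $\sum_rg^r(y)\chi_r(\omega)$, with real step functions $g^r$ and real even $\chi_r\in C_c^\infty(\mathbb R\setminus\{0\})$. Then $\chi_r(\omega)=\int e^{\mathrm i\omega h}\check\chi_r(h)\,dh$, where $\check\chi_r$ is a real Schwartz function of integral zero.

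Let $\omega_0=\min_\Sigma|\omega|$ and $F_0(h)=h^{-2}\sin^2(\omega_0h/2)$. Let $F$ be the probability density proportional to $F_0(h)+F_0(h-\pi/\omega_0)$. Its Fourier transform vanishes for $|\omega|\ge\omega_0$, and $F(h)\ge c(1+|h|)^{-2}$ for some $c>0$. So, for small $\epsilon_0$,

$$F_y=F+\epsilon_0\sum_rg^r(y)\check\chi_r$$

is a positive probability density. Its characteristic function equals $\epsilon_0g(y,\omega)$ on $\Sigma$.

Let $q_y$ be the quantile function of $F_y$, and put $h^k(y)=q_y(ky_1\bmod1)$. Only finitely many different $q_y$ occur. Hence (3.7) follows from the weak convergence of rapidly oscillating periodic functions to their means.

*Step 3.* By Lemma 3.2, $\Gamma(\omega)=Pg_2H_tg_1(\cdot,\omega)H_tg_0P$, where all three multipliers are of the type in Step 2. The matrix (3.6) is weak-$*$ continuous in each multiplier separately. Passing to the limit (3.7) in one multiplier after another, we obtain $\epsilon_0^3\Gamma\in\mathcal K$. □

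The important feature of Lemma 3.3 is that the length $z_0$ and the loss $\epsilon$ do not depend on the accuracy.

### 3.3 The velocity field

Let $\ell>0$, let $p\ge2$ be an integer, and let $V$ be admissible. Put $S=z_0+\ell+2$. Define $\vartheta=0$ on $[0,z_0]$ and $\vartheta(z)=\min\{1,z-z_0,S-z\}$ on $[z_0,S]$. Extend $V$ by zero to $[0,S]\times Y$, and extend both $\vartheta$ and $V$ periodically in $z$. Set

$$\rho(z,y)=\rho_j(z):=1+\vartheta(z)\,(b_j^{-1}-1)\qquad\text{for }y\in Y_j.$$

Then $\int_0^1\rho\,dy_1=1$. For a large integer $R$, put

$$L=\frac{2\pi R}{pS},\qquad\rho^R=\rho+\frac VL>0,\qquad\eta(z,y)=\int_0^{y_1}\rho^R\,dy_1,$$

and define

$$\Psi_R(z,y)=(r\cos\varphi,\,r\sin\varphi,\,y_2,\dots,y_{n-1}),\qquad r=\sqrt{R^2+2R\eta},\quad\varphi=Lz/R.$$

This is a bi-Lipschitz map from $(\mathbb R/pS\mathbb Z)\times Y$ onto the ring

$$\mathcal R_R=\{R^2<x_1^2+x_2^2<R^2+2R\}\times(0,1)^{n-2}.$$

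It satisfies $dx=L\rho^R\,dz\,dy$, and $|\mathcal R_R|=pSL$. Define the bounded field $v_R$ by

$$v_R\circ\Psi_R=\partial_z\Psi_R/\rho^R,\qquad v_R=0\ \text{ outside }\mathcal R_R.\tag{3.8}$$

For smooth $\psi$ we have $\int v_R\cdot\nabla\psi\,dx=L\iint\partial_z(\psi\circ\Psi_R)\,dz\,dy=0$. So $v_R$ is divergence-free in $\mathbb R^n$.

The field is invariant under the rotation by $2\pi/p$, which corresponds to $z\mapsto z+S$. Let $A_R$ be the Dirichlet operator $-\Delta+v_R\cdot\nabla$ on $\mathcal R_R$. It is reduced by the space $\mathcal H_R$ of functions whose average over the $p$ rotations is zero. The parameters are chosen in the following order.

> **Algorithm 1** Construction of the ring flow
>
> **Step 1:** Given $\delta$, take $(b_j)$, $\lambda$, $\Lambda_0$ and $\Sigma$ from Lemma 3.1. Form $\Theta$, $\mathcal M$ and $\Gamma$.
>
> **Step 2:** Take $z_0$ and $\epsilon$ from Lemma 3.3.
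>
> **Step 3:** Choose $p$ and $\ell$ large.
>
> **Step 4:** Choose $V$ by Lemma 3.3, with an accuracy that depends on $p$ and $\ell$.
>
> **Step 5:** For large $R$, define $v_R$ by (3.8).

**Theorem 3.4.** *For every $\delta\in(0,1)$, the choices in Algorithm 1 can be made so that, for all large $R$, the restriction of $A_R$ to $\mathcal H_R$ has at least $(1-\delta)w_n^*\Lambda_0^{n/2}|\mathcal R_R|$ eigenvalues with real part less than $\Lambda_0$.*

The proof is given in Section 5.

## 4 Construction of the second stage: flow in the domain

Fix $\delta\in(0,1)$, and suppose that the conclusion of Theorem 3.4 holds for $R\ge R_0$.

By Vitali's covering theorem, the open unit square contains finitely many disjoint closed discs of total area greater than $1-\delta$. Dilate the square by a large factor. In each disc, place all the concentric annuli $R^2<r^2<R^2+2R$, with integer $R\ge R_0$, that fit. Their closures are disjoint, and the fraction of the disc that they fill tends to one as the factor grows. If $n\ge3$, take the product of the annuli with $(0,1)^{n-2}$, and of the square with a slightly larger cube. We obtain an open box $Q$ containing finitely many translated rings. Their closures are disjoint and lie in $Q$, and their total volume exceeds $(1-\delta)|Q|$.

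Given $\Lambda$, set $h=(d\Lambda_0/\Lambda)^{1/2}$. For large $\Lambda$, the set $\Omega$ contains disjoint translates of $hQ$ of total volume greater than $(1-\delta)|\Omega|$. On each resulting copy of $h\mathcal R_R$, put the corresponding translate of $dh^{-1}v_R(\cdot/h)$, and let $v^0$ be the sum of these fields. The Dirichlet operator $-d\Delta+v^0\cdot\nabla$ on such a ring is unitarily equivalent to $(\Lambda/\Lambda_0)A_R$.

For each ring, take the spectral subspace, within its copy of $\mathcal H_R$, of the eigenvalues with real part less than $\Lambda$. Let $\mathcal E\subset L^2(\Omega)$ be the orthogonal sum of these subspaces. Let $A_{\mathcal E}$ be the direct sum of the ring operators restricted to them. Theorem 3.4 gives

$$\dim\mathcal E\ge(1-\delta)^3\,w_n^*|\Omega|(\Lambda/d)^{n/2}.\tag{4.1}$$

Up to unitary equivalence, the blocks of $(\Lambda_0/\Lambda)A_{\mathcal E}$ belong to a finite list of matrices that does not depend on $\Lambda$. Their eigenvalues have real part strictly less than $\Lambda_0$. Hence $\|e^{TA_{\mathcal E}}\|\le\frac12e^{T\Lambda}$ for large $\Lambda$, that is,

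$$\|e^{-TA_{\mathcal E}}f\|\ge2e^{-T\Lambda}\|f\|,\qquad f\in\mathcal E.\tag{4.2}$$

It remains to replace the Dirichlet conditions on the rings by a flow.

**Lemma 4.1.** *For fixed $\Lambda$, there are $v_k\in\mathcal V_0$ such that $A_{v_k}^{-1}$ converges in norm to a compact operator $\mathcal T$ with $\mathcal T|_{\mathcal E}=A_{\mathcal E}^{-1}$.*

*Proof.* Surround the closure of each ring $\mathcal R$ by a rotation-invariant open set $\mathcal U$. Take these sets pairwise disjoint and relatively compact in $\Omega$. Let $v^1$ be the generator of the rotations of $\mathcal R$ on each $\mathcal U\setminus\overline{\mathcal R}$, and zero elsewhere. This field is bounded and divergence-free in $\mathbb R^n$.

Put $X=\{\psi\in H_0^1(\Omega):v^1\cdot\nabla\psi=0\}$. By the Lax–Milgram lemma, there is a unique $\mathcal Tf\in X$ with

$$\mathfrak a_{v^0}(\mathcal Tf,\psi)=\langle f,\psi\rangle\qquad\text{for all }\psi\in X.$$

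Let $f_k\rightharpoonup f$ and $u_k=A_{v^0+kv^1}^{-1}f_k$. By (2.1), the sequence $u_k$ is bounded in $H_0^1(\Omega)$. Dividing the equation by $k$ shows that every weak limit lies in $X$. For $\psi\in X$, skewness gives $\int(v^1\cdot\nabla u_k)\bar\psi=0$. So every weak limit equals $\mathcal Tf$, and $u_k\to\mathcal Tf$ in $L^2$. By Lemma 2.3, $A_{v^0+kv^1}^{-1}\to\mathcal T$ in norm.

For fixed $k$, sufficiently fine mollifications of $v^0+kv^1$ belong to $\mathcal V_0$, and they converge boundedly a.e. The same compactness argument shows that the corresponding inverses converge in norm. A diagonal choice gives $v_k$.

Finally, let $f\in\mathcal E$ be supported in one ring $\mathcal R$, and let $u=A_{\mathcal E}^{-1}f$. Then $u\in H_0^1(\mathcal R)\subset X$. For $\psi\in X$, let $\psi^0\in H^1(\mathcal U)$ be the average of $\psi$ over the $p$ rotations. Since $\psi$ is rotation-invariant on $\mathcal U\setminus\overline{\mathcal R}$, the difference $\psi-\psi^0$ vanishes there and lies in $H_0^1(\mathcal R)$. Thus

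$$\mathfrak a_{v^0}(u,\psi-\psi^0)=\langle f,\psi-\psi^0\rangle.$$

Moreover, $\mathfrak a_{v^0}(u,\psi^0)=0=\langle f,\psi^0\rangle$, because the form on $\mathcal R$ is invariant under the $p$ rotations and $u,f$ have zero average. Hence $\mathcal Tf=u$. □

*Proof of Theorem 2.1(b).* By Lemmas 4.1 and 2.3, we have $M_{v_k}(\Lambda)\ge\dim\mathcal E$ for large $k$.

For $f\in\mathcal E$, put $u(t)=e^{-tA_{\mathcal E}}f$ and $u_k(t)=A_{v_k}^{-1}A_{\mathcal E}u(t)$. Uniformly on $[0,T]$, we have $u_k\to u$ and

$$u_k'+A_{v_k}u_k=(A_{v_k}^{-1}A_{\mathcal E}-I)u'\to0.$$

Since the semigroups are contractions, Duhamel's formula gives $\mathcal L_{v_k}f\to e^{-TA_{\mathcal E}}f$. The space $\mathcal E$ is finite-dimensional. So (4.2) and the max-min principle give $N_{v_k}(e^{-2T\Lambda})\ge\dim\mathcal E$ for large $k$. As $\delta$ is arbitrary, (4.1) completes the proof. □

## 5 Convergence Analysis

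This section proves Theorem 3.4. We study the spectrum of $A_R$ near $\mathrm iL\omega$, for fixed $\omega\ne0$, as $R\to\infty$.

### 5.1 Convergence of the resolvent

Fix $p$, $\ell$ and $V$. The space $\mathcal H_R$ is the orthogonal sum of the $p-1$ reducing subspaces

$$\mathcal H_R^\zeta=\{u:\ u(z+S,y)=\zeta u(z,y)\},\qquad\zeta^p=1,\ \zeta\ne1.$$

Fix $\zeta$, and let $\mathcal C=(0,S)\times Y$. For $y\in Y_j$, set

$$\theta(z,y)=\theta_j(z)=\int_0^z\rho_j,\qquad t_j=\theta_j(S).$$

We identify $\mathcal H_R^\zeta$ with $L^2(\mathcal C)$ through $u=e^{\mathrm iL\omega\theta}\phi$. Let $\mathcal T_R$ be the operator on $L^2(\mathcal C)$ that corresponds to $(A_R-\mathrm iL\omega)^{-1}$. For $u\in H^1$, quasi-periodicity becomes

$$\phi(0)=U_R\,\phi(S),\qquad U_R:=\bar\zeta e^{\mathrm iL\omega t_j}\ \text{ on }Y_j.$$

Let $U$ be a function equal to a constant $U_j$ of modulus one on each $Y_j$. With $\Delta'$ the Laplacian in $y_2,\dots,y_{n-1}$, consider the limit problem

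$$\partial_z\phi-\rho^{-1}\partial_{y_1}^2\phi-\rho\,\Delta'\phi+(\omega^2\rho^3-\mathrm i\omega V)\phi=\rho f,\qquad\phi(0)=U\phi(S).\tag{5.1}$$

For $0<z<z_0$, where $\rho=1$, the equation is posed on $Y$ with Dirichlet conditions on $\partial Y$. For $z_0<z<S$, it is posed on each $Y_j$ with Dirichlet conditions on $\partial Y_j$. Solutions are weak solutions in $C([0,S];L^2(Y))$. The propagator from $0$ to $S$ is a strict contraction, so (5.1) has a unique solution $\phi=:\mathcal T_Uf$.

**Lemma 5.1.** *If $U_R\to U$ along a sequence $R\to\infty$, then $\|\mathcal T_R-\mathcal T_U\|\to0$ along that sequence.*

*Proof.* We verify the hypothesis of Lemma 2.3. Let $f_R\rightharpoonup f$ and $\phi_R=\mathcal T_Rf_R$.

*Step 1: weak form.* In the coordinates $(z,y)$,

$$\partial_r=\frac{r}{R\rho^R}\partial_{y_1},\qquad\frac1r\partial_\varphi=\frac R{rL}\Big(\partial_z-\frac{\partial_z\eta}{\rho^R}\partial_{y_1}\Big),\qquad\partial_{x_{i+1}}=\partial_{y_i}-\frac{\partial_{y_i}\eta}{\rho^R}\partial_{y_1}\quad(i\ge2).$$

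Here $r/R\to1$, $\partial_z\eta=O(1)$, and $\partial_{y_i}\eta=O(1/L)$ for $i\ge2$. Put $\nabla_L=(L^{-1}\partial_z+\mathrm i\omega\rho,\ \nabla_y)$, with derivatives taken layer by layer. Since $v_R\cdot\nabla=\partial_z/\rho^R$ and $L\rho^R=L\rho+V$, the resolvent equation reads

$$\int_{\mathcal C}G_R\nabla_L\phi_R\cdot\overline{\nabla_L\psi}+(\partial_z\phi_R-\mathrm i\omega V\phi_R)\bar\psi=\int_{\mathcal C}\rho^Rf_R\bar\psi.\tag{5.2}$$

It holds whenever $e^{\mathrm iL\omega\theta}\psi\in H_0^1(\mathcal R_R)\cap\mathcal H_R^\zeta$. The real symmetric matrices $G_R$ tend uniformly to $\operatorname{diag}(\rho,\rho^{-1},\rho,\dots,\rho)$.

Take $\psi=\phi_R$ and real parts, and apply Poincaré's inequality in $y_1$ to $e^{\mathrm iL\omega\theta}\phi_R$. It follows that $\phi_R$, $\nabla_y\phi_R$ and $L^{-1}\partial_z\phi_R$ are bounded in $L^2(\mathcal C)$.

*Step 2: compactness.* Fix a mode $a$, and let $c_R(z)=\int_Y\phi_Re_a\,dy$. Testing (5.2) with $\alpha(z)e_a(y)$, $\alpha\in C_c^\infty(0,S)$, gives

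$$(c_R-L^{-1}k_R)'=k_R^0,$$

where $k_R$ and $k_R^0$ are bounded in $L^2(0,S)$. So $(c_R)$ is precompact in $L^2(0,S)$.

The expansion in the basis $(e_a)$ converges in $L^2(Y_j)$ uniformly on bounded subsets of $H^1(Y_j)$, because these are precompact. Hence $(\phi_R)$ is precompact in $L^2(\mathcal C)$.

Pass to a subsequence with $\phi_R\to\phi$. Then $\nabla_y\phi_R\rightharpoonup\nabla_y\phi$ in each layer, and $L^{-1}\partial_z\phi_R\rightharpoonup0$. The inequality $\|g\|_{L^2(\partial Y_j)}^2\le C\|g\|_{L^2(Y_j)}\|g\|_{H^1(Y_j)}$ shows that the traces on $(0,S)\times\partial Y_j$ converge strongly in $L^2$.

*Step 3: interfaces.* On the interface between $Y_j$ and $Y_{j+1}$, the two traces of $\phi_R$ satisfy

$$\phi_R^-=e^{\mathrm iL\omega(\theta_{j+1}-\theta_j)}\phi_R^+.$$

For $z<z_0$ the factor equals one, so $\phi(z)\in H_0^1(Y)$ for almost every such $z$. On $(z_0,S)$, the derivative $(\theta_{j+1}-\theta_j)'=\vartheta\,(b_{j+1}^{-1}-b_j^{-1})$ is continuous and non-zero. By the Riemann–Lebesgue lemma, the factor tends weak-$*$ to zero there. Since the traces converge strongly, both limit traces vanish. So $\phi(z)\in\bigoplus_jH_0^1(Y_j)$ for almost every $z>z_0$.

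*Step 4: the limit equation.* In (5.2) we may take $\psi=\alpha(z)e(y)$ with $\alpha\in C_c^\infty(0,z_0)$ and $e\in H_0^1(Y)$, because $\theta=z$ there. We may also take $\alpha\in C_c^\infty(z_0,S)$ and $e\in H_0^1(Y_j)$. In the limit we obtain the equation in (5.1) on both intervals. In particular, $\phi$ has an $L^2(Y)$-continuous representative on the closure of each.

Finally, for $a=(j,m)$, take $\psi=\alpha_R(z)e_a(y)$, where $\alpha_R\to\alpha$ in $C^1[0,S]$ and $\alpha_R(0)=U_R|_{Y_j}\,\alpha_R(S)$. Integrate the term with $\partial_z\phi_R$ by parts. The boundary terms cancel because $|U_R|=1$. Pass to the limit, and integrate back on each of the two intervals. With $c=\int_Y\phi e_a\,dy$, we get

$$\big(c(z_0+)-c(z_0-)\big)\overline{\alpha(z_0)}+\big(\overline{U_j}\,c(0)-c(S)\big)\overline{\alpha(S)}=0.$$

The values $\alpha(z_0)$ and $\alpha(S)$ are arbitrary. So $\phi$ is continuous at $z_0$, and $\phi(0)=U\phi(S)$. Hence $\phi=\mathcal T_Uf$, and by uniqueness the whole sequence converges. □

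### 5.2 Counting the eigenvalues

Let $\mathcal W=\{\nu\in\mathbb C:\ 0<\operatorname{Re}\nu<\Lambda_0,\ |\operatorname{Im}\nu|<1\}$.

**Lemma 5.2.** *There is $\ell_0$, depending only on the data of Steps 1 and 2 of Algorithm 1, with the following property. Let $\ell\ge\ell_0$ and $\omega\in\Sigma$, and let $V$ be admissible with*

$$\|PK_V(\omega)P-\epsilon\,\Gamma(\omega)\|\le e^{-(\Theta+1)\ell}.\tag{5.3}$$

*Then, for every $U$, there are at least $\ell Z_0(\omega)/\pi-2$ distinct $\nu\in\mathcal W$ such that $1/\nu$ is an eigenvalue of $\mathcal T_U$.*

*Proof.* All constants below are independent of $\ell$, $V$, $U$, $\omega\in\Sigma$ and $\nu\in\mathcal W$. Write $K=K_V(\omega)$.

We seek non-zero solutions of (5.1) with $f=\nu\phi$. Across $(0,z_0)$ the propagator is $e^{(\nu-\omega^2)z_0}K$. Across $(z_0,S)$ it is diagonal in the basis $(e_a)$. So we need a non-zero $x=\phi(0)$ with

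$$x=D(\nu)Kx.\tag{5.4}$$

Here $D(\nu)$ is diagonal, with entries $D_a=U_j\exp(\nu t_j-\Phi_a)$ for $a=(j,m)$, where

$$\Phi_a=\omega^2z_0+\int_{z_0}^S\Big(\frac{\pi^2J^2m_1^2}{b_j^2\rho_j}+\pi^2|m'|^2\rho_j+\omega^2\rho_j^3\Big)dz.$$

On an interval of length $\ell$ we have $\rho_j=1/b_j$, and the integrand equals $E_a(\omega)/b_j$. Hence

$$t_j=\frac\ell{b_j}+t_j^0,\qquad\Phi_a=\frac{\ell E_a(\omega)}{b_j}+\Phi_a^0(\omega),\tag{5.5}$$

where $t_j^0\ge0$ and $\Phi_a^0\ge0$ do not depend on $\ell$. In particular, $|D_a|\le C\exp(\ell(\Lambda_0-E_a(0))/b_a)$ for all $a$. By (3.3),

$$\prod_{a\in\mathcal J}|D_a|\le Ce^{\Theta\ell}\quad(\mathcal J\subset\mathcal M),\qquad|D_a|\le Ce^{-(\Theta+1)\ell}\quad(a\notin\mathcal M).\tag{5.6}$$

Let $P^\perp=I-P$. For large $\ell$, the second bound allows us to eliminate $P^\perp x$ from (5.4). What remains is the finite system $Px=D\widetilde KPx$, with

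$$\widetilde K=PKP+PKP^\perp(I-DP^\perp KP^\perp)^{-1}DP^\perp KP=\epsilon\,\Gamma(\omega)+O(e^{-(\Theta+1)\ell}).$$

Its determinant is holomorphic in $\nu$, and we expand it in principal minors. The only non-zero principal minors of $\Gamma(\omega)$ are those indexed by $\emptyset$ and by $\mathcal F=\mathcal F(\omega)$. The latter equals $(-1)^{|\mathcal F|-1}$. So the first bound in (5.6) gives

$$\det(I-D\widetilde K)=\sum_{\mathcal J\subset\mathcal M}(-1)^{|\mathcal J|}\det\widetilde K_{\mathcal J}\prod_{a\in\mathcal J}D_a=1-\epsilon^{|\mathcal F|}\prod_{a\in\mathcal F}D_a+O(e^{-\ell}).$$

By (5.5), we can write $\epsilon^{|\mathcal F|}\prod_{a\in\mathcal F}D_a=e^{t_*(\nu-\nu_*)}$, where

$$\ell Z_0\le t_*\le\ell Z_0+C,\qquad\operatorname{Re}\nu_*=Z_1/Z_0+O(1/\ell).$$

By Lemma 3.1, the values of $Z_1/Z_0$ on $\Sigma$ lie in a compact subset of $(0,\Lambda_0)$.

Consider the disjoint closed discs of radius $1/t_*$ centered at $\nu_*+2\pi\mathrm ik/t_*$, $k\in\mathbb Z$. For large $\ell$, at least $t_*/\pi-2$ of them lie in $\mathcal W$. On their boundaries, $|1-e^{t_*(\nu-\nu_*)}|\ge3-e>1/4$. By Rouché's theorem, each of these discs contains a zero of the determinant. □

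*Proof of Theorem 3.4.* Since $\ell/S\to1$ as $\ell\to\infty$, (3.1) allows us to choose $p$ and $\ell\ge\ell_0$ with

$$\frac{p-1}{2pS}\int_\Sigma\Big(\frac{\ell Z_0}\pi-2\Big)d\omega>(1-\delta)\,w_n^*\Lambda_0^{n/2}.\tag{5.7}$$

Let $\Sigma'$ be the set of $\omega\in\Sigma$ at which (5.3) holds. By Lemma 3.3 and Chebyshev's inequality, we can choose $V$ so that $|\Sigma\setminus\Sigma'|$ is as small as we like. We choose it so that (5.7) remains true with $\Sigma'$ in place of $\Sigma$.

Let $m_{R,\zeta}(\omega)$ be the number of eigenvalues of $A_R$ on $\mathcal H_R^\zeta$ that lie in $\mathrm iL\omega+\mathcal W$. For fixed $\omega$, every sequence $R\to\infty$ has a subsequence along which $U_R$ converges. Lemmas 5.1, 5.2 and 2.3 therefore give

$$\liminf_{R\to\infty}m_{R,\zeta}(\omega)\ge\frac{\ell Z_0(\omega)}\pi-2,\qquad\omega\in\Sigma'.$$

Let $m_R$ be the number of eigenvalues of $A_R$ on $\mathcal H_R$ with real part less than $\Lambda_0$. Each of them lies in $\mathrm iL\omega+\mathcal W$ for $\omega$ in an interval of length $2/L$. Since $|\mathcal R_R|=pSL$,

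$$\frac{m_R}{|\mathcal R_R|}=\frac1{2pS}\sum_{\zeta\ne1}\int_{\mathbb R}m_{R,\zeta}(\omega)\,d\omega.$$

By Fatou's lemma and (5.7) for $\Sigma'$, the lower limit of this quotient exceeds $(1-\delta)w_n^*\Lambda_0^{n/2}$. □

## 6 Applications

### 6.1 Rank of the preconditioner

For $\kappa>1$, let $l_*(\tau,\kappa)$ be the least $l$ such that $\operatorname{cond}(\mathcal G_l^{-1}\mathcal N)\le\kappa$ for all $v\in\mathcal V$, all $\sigma>0$ and all active sets.

**Corollary 6.1.** *If $(\kappa-1)\tau<1$, then*

$$l_*(\tau,\kappa)\le w_n^*|\Omega|\Big(\frac1{2dT}\log\frac1{(\kappa-1)\tau}\Big)^{n/2}.\tag{6.1}$$

*For fixed $\kappa$, the ratio of the two sides tends to one as $\tau\to0$. Moreover, when $\Pi=I$, no positive definite preconditioner $cI+F$, with $F$ self-adjoint of rank at most $l$, gives a smaller condition number than $\mathcal G_l$.*

*Proof.* We have $\mathcal N\le\mathcal G_l\le(1+s_{l+1}^2/\tau)\,\mathcal N$, which is (1.3).

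Now let $\Pi=I$. On $\ker F$, the quotient $\langle\mathcal Nu,u\rangle/\langle(cI+F)u,u\rangle$ has infimum $\tau/c$, because $\mathcal L_v$ is compact. By the min-max principle, its supremum is at least $(\tau+s_{l+1}^2)/c$. This proves the last assertion, and also equality in (1.3).

Hence $l_*(\tau,\kappa)=\sup_vN_v((\kappa-1)\tau)$, and Theorem 2.1 applies. □

**Remark 6.2.** The proof of Theorem 2.1(a) needs only the inequality "$\ge$" in (2.1). So (6.1) also holds for a bounded diffusivity $d(x)\ge d$ in divergence form. It therefore covers the continuous versions of all three examples in [18], where $|\Omega|=2$, $d(x)\ge0.05$ and $T=0.1$. For $\kappa=2$, the right-hand side of (6.1) equals $(100/\pi)\log(1/\tau)$, which gives the following values.

| $\tau$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ |
|---|---|---|---|---|
| rank sufficient for every $v\in\mathcal V$ | 146 | 219 | 293 | 366 |

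These numbers are evaluations of (6.1). We do not claim that they are optimal at these values of $\tau$, or that they apply to a given discretization.

### 6.2 Riesz means

**Corollary 6.3.** *Let $d=1$ and $0<\gamma\le1$. For all $\Lambda>0$,*

$$\sup_{v\in\mathcal V}\sum_j\big(\Lambda-\operatorname{Re}\mu_j(v)\big)_+^\gamma\le\frac{\gamma^\gamma(n/2)^{n/2}}{(\gamma+n/2)^{\gamma+n/2}}\,w_n^*|\Omega|\,\Lambda^{\gamma+n/2},$$

*and the ratio of the two sides tends to one as $\Lambda\to\infty$.*

*Proof.* Suppose $k=M_v(\Lambda)\ge1$, and let $x$ be the mean of the first $k$ real parts. By (2.2) and (2.3), $k\le w_n^*|\Omega|x^{n/2}$. By concavity, the sum is at most

$$k(\Lambda-x)^\gamma\le w_n^*|\Omega|\,x^{n/2}(\Lambda-x)^\gamma.$$

The last expression is largest at $x_*=n\Lambda/(n+2\gamma)$, where it equals the stated bound. Conversely, the sum is at least $M_v(x_*)(\Lambda-x_*)^\gamma$, and Theorem 2.1(b) applies at the level $x_*$. □

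For $n=2$, the constant is $2(\gamma/(\gamma+1))^\gamma$ times the semiclassical one. This is the same excess factor that was found in [9] for constant magnetic fields.

## 7 Conclusion

We have determined the leading asymptotics of the largest numerical rank that a steady incompressible flow can produce in (1.1), on any bounded open set in dimension $n\ge2$. It is $(1+2/n)^{n/2}$ times the rank of pure diffusion. This gives an explicit and asymptotically optimal flow-independent choice of $l$ for the function-space form of the preconditioner of [18]. It also shows that the Berezin–Li–Yau constant is the optimal one for counting eigenvalues under incompressible drift.

The construction uses several compactness arguments and gives no estimate of the speeds involved. It remains open how fast a flow must be to approach (1.4), and how much of the gain occurs at moderate values of $\tau$.
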